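\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}

\title[Fractional growth rates of matrix products]{On fractional growth rates of matrix products and the theorem of Pythagoras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
In this note we give a short geometric proof of a theorem of Varney and Morris: for every $\alpha\in[\frac13,\frac12)$, the products of length $n$ of a certain pair of $3\times 3$ matrices have largest norm $O(n^\alpha)$, and this order is attained along a subsequence. The two matrices act on a plane as a rotation and a projection, and the upper bound follows from the theorem of Pythagoras by counting the steps which move a point away from the centre of rotation. We recover Varney and Morris' pair of $6\times 6$ matrices with growth of order $n^{1/3}$ at every length, and show that the $3\times 3$ pair already has this property.
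\end{abstract}
\maketitle

\section{Introduction and overview}

Given a finite nonempty set $\A$ of real $d\times d$ matrices, write
\[a_n:=\max_{M_1,\ldots,M_n\in\A}\|M_1\cdots M_n\|,\qquad \varrho(\A):=\lim_{n\to\infty}a_n^{1/n}.\]
The number $\varrho(\A)$ is the \emph{joint spectral radius} of $\A$. When it equals $1$ we follow \cite{VaMo22} in calling $(a_n)$ the \emph{marginal instability rate sequence} of $\A$. This sequence measures the worst-case growth of a linear switching system on the boundary between exponential stability and exponential instability.

For a single matrix, $a_n$ is comparable to an integer power of $n$. N.~Guglielmi and M.~Zennaro \cite{GuZe01} obtained fractional powers using infinite compact sets, and V.Yu.~Protasov and R.M.~Jungers \cite{PrJu15} found pairs of $3\times3$ matrices for which $a_n=O(n^{1/3})$, with this order attained along a subsequence. J.~Varney and I.D.~Morris \cite[Theorem 5 and Corollary 6.1]{VaMo22} extended the latter result to all exponents in $[\frac13,\frac12)$, and deduced that a pair of $6\times 6$ matrices can have growth of order $n^{1/3}$ at every length. These are the two results which we reprove here. More recently M.J.~Colbrook and G.~Stepaniants \cite[Theorem 3.1]{CoSt26} have realised every non-negative exponent at every length. For non-integer exponents they use different matrices, of dimension at least six, so their theorem does not contain the three-dimensional one.

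The main work in these results is the upper bound, which must hold for all products. In \cite{VaMo22}, whose strategy follows \cite{PrJu15}, products are put into a normal form and reduced to a scalar recurrence. This is then controlled by first proving, and then iterating, an inequality of the form
\begin{equation}\label{eq:old}|\sin\phi|+p|\cos\phi|\leq\left(p^{2+\beta}+C|\sin\phi|^{-\beta}\right)^{\frac{1}{2+\beta}}.\end{equation}
In \cite{CoSt26} a similar reduction is followed by a telescoping identity and H\"older's inequality. We replace the reduction and the inequality by a count. In suitable co-ordinates one matrix rotates the plane about the origin, and the other projects it onto a line at distance $1$ from the origin. The squared distance of a point from the origin rises by at most $1$ in a step, and it can rise only when the point lies in a fixed strip. Far from the origin, many rotations are needed to return to this strip, so such steps are rare.

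The note is organised as follows. Section~2 fixes notation and recalls the textbook facts which we use. Section~3 contains the statements and their complete proofs, and Section~4 compares the argument with its predecessors and closes with a question.

\section{Preliminaries}

\subsection{Definitions and notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm, and $M\oplus M'$ is the block diagonal matrix with blocks $M$ and $M'$. An empty product is the identity, so that $a_0=1$. For positive sequences, $a_n\lesssim b_n$ means that $a_n/b_n$ is bounded over $n\geq1$, and $a_n\simeq b_n$ means that $a_n\lesssim b_n\lesssim a_n$. Implied constants may depend on the exponent $\alpha$.

\subsection{Continued fractions}

We use the following facts from \cite[Chapter I]{Kh97}. Any sequence of positive integers $(c_\ell)_{\ell\geq1}$ defines a real number $t=[0;c_1,c_2,\ldots]$. Its convergents $p_\ell/q_\ell$ are in lowest terms, with $q_0=1$ and $q_1=c_1$, and for $\ell\geq1$ they satisfy
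\begin{equation}\label{eq:cf}q_{\ell+1}=c_{\ell+1}q_\ell+q_{\ell-1},\qquad |q_\ell t-p_\ell|<\frac{1}{q_{\ell+1}}<\frac{1}{q_\ell}.\end{equation}

\section{The example of Protasov and Jungers as a planar system}

The matrices introduced in \cite{PrJu15} depend on an angle $\theta\in\R$ and are given by
\[A_0:=\begin{pmatrix}1&0&0\\0&1&0\\0&0&0\end{pmatrix},\qquad
A_1:=\begin{pmatrix}1&\sin\theta&\cos\theta-1\\0&\cos\theta&-\sin\theta\\0&\sin\theta&\cos\theta\end{pmatrix}.\]
The following is \cite[Theorem 5]{VaMo22}, with the added conclusion $a_n\simeq n^{1/3}$.

\begin{theorem}\label{th:main}
For every $\alpha\in[\frac13,\frac12)$ there are an angle $\theta$ and a strictly increasing sequence of positive integers $(n_\ell)$ such that $\A=\{A_0,A_1\}$ satisfies $\varrho(\A)=1$,
\[a_n\lesssim n^\alpha\qquad\text{and}\qquad n_\ell^\alpha\lesssim a_{n_\ell}.\]
When $\alpha=\frac13$ they can be chosen so that $(n_{\ell+1}/n_\ell)$ is bounded and $a_n\simeq n^{1/3}$.
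\end{theorem}

The six-dimensional example \cite[Corollary 6.1]{VaMo22} is a direct consequence.

\begin{corollary}\label{co:six}
Let $\theta$ be given by Theorem \ref{th:main} with $\alpha=\frac13$, and let $\B$ consist of the $6\times6$ matrices
\[B_0:=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad B_1:=\begin{pmatrix}A_0&0\\0&A_1\end{pmatrix}.\]
Then $\varrho(\B)=1$, and the marginal instability rate sequence of $\B$ satisfies $b_n\simeq n^{1/3}$.
\end{corollary}
\begin{proof}
The matrix $B_0$ is an orthogonal involution and $B_0B_1B_0=A_1\oplus A_0$. A product of $n$ elements of $\B$ therefore equals $M\oplus M'$ or $(M\oplus M')B_0$, where $M$ and $M'$ are products of at most $n$ elements of $\A$. Conversely, using $B_1$ for $A_0$ and $B_0B_1B_0$ for $A_1$, any product of $\lfloor n/3\rfloor$ elements of $\A$ is the upper left block of a product of at most $n$ elements of $\B$. Appending copies of $B_0$ brings the length up to $n$ without changing the norm. Hence $a_{\lfloor n/3\rfloor}\leq b_n\leq\max_{0\leq m\leq n}a_m$, and the result follows.
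\end{proof}

We prepare for the proof of Theorem \ref{th:main} with two lemmas, of which the first changes co-ordinates and the second chooses the angle. Define maps of the complex plane by
\[R(z):=e^{-i\theta}z,\qquad P(z):=\re z+i.\]
Thus $R$ is a rotation and $P$ is the orthogonal projection onto the line $\im z=1$. A \emph{path} of length $n$ is a sequence $z_0,\ldots,z_n$ with $|z_0|\leq1$ in which each $z_{j+1}$ is obtained from $z_j$ by applying $R$ or $P$. Let $r_n$ be the largest value of $|z_n|$ over all such paths.

\begin{lemma}\label{le:plane}
For every $\theta$ we have $1=r_0\leq r_1\leq r_2\leq\cdots$ and $a_n\simeq r_n$.
\end{lemma}
\begin{proof}
The first assertion holds because any path can be extended by a rotation. For the second, associate to $z$ the row vector $v(z):=(1,\re z,\im z-1)$. Direct multiplication gives
\[v(z)A_0=v(P(z)),\qquad v(z)A_1=v(R(z)).\]
The vectors $v(z)$ with $|z|\leq1$ span $\R^3$, so $M\mapsto\max_{|z|\leq1}\|v(z)M\|$ is a norm on $3\times3$ matrices, and it is therefore equivalent to $\|\cdot\|$. Since $\|v(z)\|$ lies between two positive constant multiples of $1+|z|$, we obtain $a_n\simeq1+r_n\simeq r_n$.
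\end{proof}

The continued fraction in the next lemma is the one used in \cite[Lemma 6.3]{VaMo22}.

\begin{lemma}\label{le:angle}
For every $\gamma\geq1$ there exist $\theta\in\R$ and $\kappa>0$ such that
\begin{equation}\label{eq:far}|\sin k\theta|\geq\kappa k^{-\gamma}\quad\text{for all integers }k\geq1,\end{equation}
together with a strictly increasing sequence of positive integers $(q_\ell)$ such that
\begin{equation}\label{eq:near}|\sin q_\ell\theta|\leq2\pi q_\ell^{-\gamma},\qquad\cos q_\ell\theta\geq0,\qquad q_{\ell+1}\leq3q_\ell^\gamma.\end{equation}
\end{lemma}
\begin{proof}
Define $t=[0;c_1,c_2,\ldots]$ recursively by $c_{\ell+1}:=\lceil q_\ell^{\gamma-1}\rceil$ for $\ell\geq0$, and put $\theta:=2\pi t$. Then $1=q_1<q_2<\cdots$. By \eqref{eq:cf} we have $q_\ell^\gamma\leq q_{\ell+1}\leq3q_\ell^\gamma$, and $q_\ell\theta$ is within $2\pi/q_{\ell+1}$ of $2\pi\Z$. This gives \eqref{eq:near} for all $\ell\geq3$, which suffices after re-indexing.

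Given $k\geq1$, let $p/q$ be the first convergent with $q>4k$, so that $q\leq3(4k)^\gamma$. The fraction $2kp/q$ is not an integer, and it differs from $2kt$ by at most $2k/q^2<1/(2q)$. Hence $|\sin k\theta|\geq2\dist(2kt,\Z)\geq1/q\geq\frac13(4k)^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Apply Lemma \ref{le:angle} with $\gamma:=\alpha/(1-2\alpha)\geq1$. By Lemma \ref{le:plane} it is enough to prove the stated estimates with $r_n$ in place of $a_n$. They will imply $1\lesssim a_n\lesssim n^\alpha$, and hence $\varrho(\A)=1$.

\emph{The upper bound.} Take a path $z_0,\ldots,z_n$ with $n\geq1$, put $L:=n^\alpha$, and let $m$ be the last index with $|z_m|\leq L$. Call a step of $z_m,\ldots,z_n$ \emph{outward} if it strictly increases the modulus. Rotations preserve the modulus, and by the theorem of Pythagoras
\[|P(w)|^2-|w|^2=1-(\im w)^2.\]
So an outward step is the projection of a point $w$ with $|\im w|<1$, and it adds at most $1$ to the squared modulus.

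Consider any outward step other than the first. It is applied to a point $w=e^{-ik\theta}z$, where $z$ is the result of the preceding projection and $k$ is the number of rotations in between. Here $|z|>L$ by the choice of $m$. Since $\im z=1$ and $|\im w|<1$, we have $k\geq1$ and
\[|z|^2|\sin k\theta|=|\im(z\overline{w})|=|\im z\re w-\re z\im w|\leq2|z|.\]
By \eqref{eq:far} it follows that $\kappa k^{-\gamma}\leq2/L$. Thus every outward step except the first is immediately preceded by at least $(\kappa L/2)^{1/\gamma}$ consecutive rotations. These runs of rotations are disjoint and the path has only $n$ steps, so
\[|z_n|^2\leq L^2+1+n\left(\frac{2}{\kappa L}\right)^{1/\gamma}=1+\left(1+(2/\kappa)^{1/\gamma}\right)n^{2\alpha},\]
where we used $1-\alpha/\gamma=2\alpha$. This proves that $r_n\lesssim n^\alpha$.

\emph{The lower bound.} Let $q\geq1$ be an integer with $s:=|\sin q\theta|>0$ and $\cos q\theta\geq0$. Starting at $i$, repeat the cycle consisting of $q$ rotations and one projection. After $j$ cycles we are at $x_j+i$, where $x_0=0$ and $x_{j+1}=x_j\cos q\theta+\sin q\theta$. By induction these two summands never have opposite signs. Since also $\cos q\theta\geq\cos^2q\theta=1-s^2$, we have
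\[|x_{j+1}|\geq(1-s^2)|x_j|+s\geq|x_j|+\frac s2\qquad\text{whenever }|x_j|\leq\frac1{2s}.\]
Therefore $|x_j|$ reaches $1/(2s)$ within $\lceil s^{-2}\rceil$ cycles. As $(r_n)$ is non-decreasing,
\begin{equation}\label{eq:lower}r_n\geq\frac1{2s}\qquad\text{for all }n\geq(q+1)\lceil s^{-2}\rceil.\end{equation}
Now take $q=q_\ell$ and $n_\ell:=(q_\ell+1)\lceil\kappa^{-2}q_\ell^{2\gamma}\rceil$. The sequence $(n_\ell)$ is strictly increasing, and $n_\ell\simeq q_\ell^{2\gamma+1}=q_\ell^{\gamma/\alpha}$. By \eqref{eq:far} and \eqref{eq:near} we have $\kappa q_\ell^{-\gamma}\leq s\leq2\pi q_\ell^{-\gamma}$, so \eqref{eq:lower} gives $r_{n_\ell}\geq q_\ell^\gamma/(4\pi)\simeq n_\ell^\alpha$.

Finally, if $\alpha=\frac13$ then $\gamma=1$ and $q_{\ell+1}\leq3q_\ell$, so $(n_{\ell+1}/n_\ell)$ is bounded. For $n_\ell\leq n<n_{\ell+1}$ we then have $r_n\geq r_{n_\ell}\gtrsim n_\ell^{1/3}\gtrsim n^{1/3}$. This covers all but finitely many $n$, and hence $r_n\simeq n^{1/3}$.
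\end{proof}

\begin{remark}
For the exponent $\frac13$, and so for Corollary \ref{co:six}, one can dispense with continued fractions and take $\theta=\pi\sqrt2$. If $p$ is the integer nearest to $k\sqrt2$ then $|k\sqrt2-p|\geq1/(k\sqrt2+p)\geq1/(4k)$. Thus \eqref{eq:far} holds with $\gamma=1$ and $\kappa=\frac12$, which is all that the upper bound needs. For each integer $Q\geq4$ the pigeonhole principle provides $1\leq q\leq Q$ with $\dist(q\theta,2\pi\Z)\leq2\pi/Q$. Then $\cos q\theta\geq0$ and $1/(2Q)\leq|\sin q\theta|\leq2\pi/Q$, so \eqref{eq:lower} gives $r_n\geq Q/(4\pi)$ for all $n\geq5Q^3$. Hence $a_n\simeq n^{1/3}$.
\end{remark}

\section{Conclusions}

The principal simplification above is the count of outward steps. It uses the same quantity $|z|^2$ for every exponent and applies to arbitrary products as they stand, so that both \eqref{eq:old} and the case analysis surrounding it disappear. The monotonicity of $(r_n)$ then takes us from a subsequence to all lengths, without the regularity theory for sequences developed in \cite[\S4]{VaMo22}.

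Several ingredients are inherited. Reading block triangular matrices as affine maps is standard, and affine rotations of the plane are used to study marginal instability in \cite{Mo22,Mo23}. Growth of a squared radius by unit increments is familiar from the spiral of Theodorus. The fact that an outward step at a large radius forces $|\sin k\theta|$ to be small has an algebraic counterpart in the first case of the proof of \eqref{eq:old} in \cite[Lemma 6.2]{VaMo22}, which generalises \cite[Lemma 3]{PrJu15}. Our lower bound is a shorter estimate for essentially the same periodic products as in \cite{VaMo22}. The block argument in Corollary \ref{co:six} is a special case of one in \cite[\S4]{VaMo22}, which in turn draws on \cite{JuBl08}.

Dimension three is the smallest in which $a_n\simeq n^{1/3}$ is possible, because a finite set of $2\times2$ matrices with joint spectral radius $1$ satisfies either $a_n\simeq1$ or $a_n\simeq n$ (see \cite[Corollary 1.1]{Mo23}). In dimension six every exponent in $(0,1)$ occurs, by \cite[Theorem 3.1]{CoSt26}. This suggests the following problem.

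\begin{question}
For which $\alpha\in(0,1)$ is there a finite set of real $3\times3$ matrices such that $a_n\simeq n^\alpha$?
\end{question}

\end{document}
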